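# *Wolbachia* releases in patchy landscapes: influence of habitat edges on population replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study releases of *Wolbachia*-infected mosquitoes in a landscape made of patches with different carrying capacities. When the carrying capacity is smooth and the birth rates are of order $1/\varepsilon$, the two-population model with diffusion reduces to a scalar equation as $\varepsilon\to0$. We determine the limit for a piecewise constant carrying capacity. Every edge between patches, however small the jump, acts as a switch which locks the infection frequency at $0$ or $1$, and the limit is a Dirichlet problem in each patch. For small $\varepsilon$, no release at a bounded rate achieves replacement, whatever the number of mosquitoes. At rates of order $1/\varepsilon$, on the contrary, a vanishing number released on the edges suffices, provided the infection advances in a homogeneous medium. The minimal number is of order exactly $\sqrt\varepsilon$ in dimension one. In dimension two, under a geometric condition and for a small fecundity cost, it is of order exactly $\varepsilon$.

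## 1 Introduction

The bacterium *Wolbachia* limits the transmission of dengue by *Aedes* mosquitoes. It is inherited from the mother, and crosses between infected males and wild females give few offspring. A large enough release can therefore replace a wild population by an infected one [10].

The usual model has two populations, and is simplified by assuming that the birth rates are large, of order $1/\varepsilon$. For a constant carrying capacity $K$, Strugarek and Vauchelet [13] proved that the infection frequency $p$ then solves a scalar bistable equation. The corresponding limits of optimal release problems were obtained in [2, 7]. Almeida, Bellver-Arnau, Peltier and Vauchelet [1] gave the reduced equation for a variable $K$. It contains the terms $\nabla K/K$ and $\Delta K/K$, and was justified for $K\in C^2$ by Latrach, Vauchelet and Zaag [11]. In that equation, as in the related models of [3, 12], strong variations of the habitat can stop an invading front, while weak ones cannot.

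In [1], mobility is then neglected, and the release is optimized for several landscapes. Piecewise constant ones are singled out there, because $K$ is measured at finitely many sites. For such a $K$, however, the reduced equation with mobility has no meaning. This leads to our question: *what is the high-fertility limit in a patchy landscape, and how many mosquitoes does replacement require there?* Besides the optimal control problem of [1], we thus study the minimal stock

$$\boxed{\,C_\varepsilon(M)=\inf\Big\{\int_0^T\!\!\int_\Omega u\;:\;0\le u\le M,\quad p(t,\cdot)\to1\text{ uniformly as }t\to\infty\Big\},}$$

where $u$ is the release rate, $\Omega\subset\mathbb R^d$ and $d\in\{1,2\}$.

One might expect a transmission condition depending on the size of the jump. We find instead the condition $p=0$ or $p=1$ on each edge. The reason is that mosquitoes cross an edge with a flux of order $\varepsilon^{-1/2}$. This flux is balanced by the fast demography of a thin layer, in which selection becomes infinitely strong. The consequences for the stock are as follows (Theorem 3.13 gives the hypotheses).

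| Landscape | Release rate $M$ | $C_\varepsilon(M)$ |
|---|---|---|
| homogeneous | any | $\ge c>0$ |
| patchy | $\le m_0/\varepsilon$ | $+\infty$ |
| patchy, $d=1$ | $m/\varepsilon$, $m$ large | $\asymp\sqrt\varepsilon$ |
| patchy, $d=2$, small fecundity cost | $m/\varepsilon$, $m$ large | $\asymp\varepsilon$ |

In the last case, a release at one point converts a whole edge in time $O(\sqrt\varepsilon)$. This recalls the propagation along roads studied in [4], although our diffusion is homogeneous. We know of no earlier treatment of this limit for a discontinuous $K$.

The proofs rest on a convex first integral of the fast kinetics. Convexity is the classical tool for invariant regions [6], and conserved quantities are standard in fast reaction limits [5]. Here the dissipation of the first integral gives a Liouville theorem which detects the jump of $K$.

Section 2 presents the model and Section 3 contains the results with their proofs. Section 4 treats the two-patch example of [1], and Section 5 discusses the limitations. One computation is deferred to the appendix.

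## 2 The mathematical model

### 2.1 Two populations in a patchy landscape

Let $\Omega$ be a bounded interval or a rectangle. Denote by $n_1$ and $n_2$ the wild and infected densities, and set $N=n_1+n_2$ and $p=n_2/N$. The model of [1] is

$$
\begin{cases}
\partial_tn_1-D\Delta n_1=\dfrac{b_1}{\varepsilon}\,n_1(1-s_hp)\Big(1-\dfrac NK\Big)-d_1n_1,\\[2mm]
\partial_tn_2-D\Delta n_2=\dfrac{b_2}{\varepsilon}\,n_2\Big(1-\dfrac NK\Big)-d_2n_2+u,
\end{cases}\tag{1}
$$

with Neumann boundary conditions. We assume $D>0$, $0<b_2<b_1$, $0<d_1\le d_2$, $0<s_h\le1$ and $\theta<1$, where

$$\theta=\frac1{s_h}\Big(1-\frac{d_1b_2}{d_2b_1}\Big),\qquad \theta_b=\frac1{s_h}\Big(1-\frac{b_2}{b_1}\Big)\in(0,\theta].$$

The number $\theta$ is the usual invasion threshold. The number $\theta_b$ does not involve the death rates, and will be the threshold on the edges.

The landscape is *patchy* if $\overline\Omega$ is the union of the closures of finitely many disjoint Lipschitz domains, on each of which $K$ is a positive constant, these constants not being all equal. We set $k_-=\min K$ and $k_+=\max K$. Let $\Sigma$ be the set of points lying in the closures of two such domains with different values of $K$. We assume that $\Sigma$ has finitely many connected components, called *edges*. Writing $E_r=\{x:\operatorname{dist}(x,E)\le r\}$, we have $|\Sigma_r\cap\Omega|=O(r)$.

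All functions and sets are extended to $\mathbb R^d$ by even reflection, so that (1) becomes a periodic problem. The function $K$ is locally constant outside $\Sigma$. By the interior cone property, there are $\gamma,r_0>0$ such that:

**(P)** For $x\in\Sigma$ and $0<r<r_0$, the set $B(x,r)\setminus\Sigma$ contains two balls of radius $\gamma r$ on which $K$ takes different values.

### 2.2 High fertility

Set $b(p)=b_1(1-p)(1-s_hp)+b_2p\in[\frac34b_2,b_1]$ and $\bar d(p)=d_1(1-p)+d_2p$. The reduced equation of [1, 11] involves the functions

$$f=b_1d_2s_h\frac{p(1-p)(p-\theta)}{b(p)},\qquad g=\frac{b_1(1-p)(1-s_hp)}{b(p)},\qquad \psi=b_1s_h\frac{p(1-p)(p-\theta_b)}{b(p)}.$$

Direct computation gives

$$p+\psi=\frac{b_2p}{b}=1-g,\qquad 1+\psi'=\frac{b_1b_2(1-s_hp^2)}{b^2},\qquad f=\bar d\,\psi-(d_2-d_1)p(1-p).\tag{2}$$

Near an edge we use the *fast variables* $t/\varepsilon$ and $x/\sqrt{D\varepsilon}$, still denoted by $t$ and $x$. With $z=1-N/K$ and $v=\varepsilon u$, system (1) becomes

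$$(\partial_t-\Delta)n_1=b_1(1-s_hp)zn_1-\varepsilon d_1n_1,\qquad(\partial_t-\Delta)n_2=b_2zn_2-\varepsilon d_2n_2+v.\tag{$S_\varepsilon$}$$

Equivalently,

$$
\begin{aligned}
(\partial_t-\Delta)N&=bNz-\varepsilon\bar dN+v,\\
(\partial_t-\Delta)p-2\nabla\ln N\cdot\nabla p&=b\psi z-\varepsilon(d_2-d_1)p(1-p)+\frac vN(1-p).
\end{aligned}\tag{3}
$$

In these variables (P) holds for $r<r_0/\sqrt{D\varepsilon}$.

A *limit landscape* consists of a nonempty closed set $\Sigma\subset\mathbb R^d$ and a function $K$, locally constant outside $\Sigma$ and with values among the original ones, such that (P) holds for all $r>0$ with the same $\gamma$. System $(S_0)$ is always posed on a limit landscape.

### 2.3 Control problems studied

In the control problems the initial state is $n(0)=(K(1-\varepsilon d_1/b_1),0)$, the horizon $T>0$ is fixed, and $u=0$ for $t>T$. This completes the definition of $C_\varepsilon(M)$, with $\inf\emptyset=+\infty$. The two-population problem of [1] is

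$$\boxed{\ \inf_{u\in\mathcal U_{T,C,M}}J_\varepsilon(u),\qquad J_\varepsilon(u)=\frac12\int_\Omega n_1(T)^2+\big(n_2^*-n_2(T)\big)_+^2,\ }$$

where $n_2^*=K(1-\varepsilon d_2/b_2)$ and $\mathcal U_{T,C,M}=\{0\le u\le M,\ \int_0^T\!\int_\Omega u\le C\}$.

## 3 Analysis of the problem

Sections 3.1 and 3.2 are written in the fast variables.

### 3.1 Preliminaries

The derivative of the first reaction term with respect to $n_2$ is

$$-b_1n_1\Big(\frac{s_h(1-p)}N+\frac{1-s_h}K\Big)\le0.$$

The system is therefore competitive, even where $N>K$. It preserves the order defined by $n\preceq\tilde n$ if $n_1\ge\tilde n_1$ and $n_2\le\tilde n_2$. This order implies $p\le\tilde p$.

Fix $\Lambda\ge2k_+$ and assume $\varepsilon d_2\le3b_2/8$. The bounds $n_1\le k_+$ and $N\ge k_-/2$ are preserved for any $v\ge0$. The set

$$\mathcal R=\{0\le n_1\le k_+,\quad 0\le n_2\le\Lambda,\quad N\ge k_-/2\}$$

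is invariant when $0\le v\le b_2\Lambda$. Unless otherwise stated, solutions take values in $\mathcal R$, and sources are bounded and nonnegative. A solution is *free* if $v=0$.

The letters $A,c$ denote positive constants independent of $\varepsilon$. This subsection also applies when $b_1=b_2$, with constants uniform for bounded $b_1$.

**Lemma 3.1.** *Let $n^j$ solve $(S_{\varepsilon_j})$, where $0\le\varepsilon_j\to0$, with uniformly bounded sources $v_j$. Suppose that the landscapes are translated so that $\operatorname{dist}(0,\Sigma^j)$ is bounded. Then, along a subsequence, the landscapes converge to a limit landscape, $v_j\rightharpoonup v$ weakly-$*$, and $n^j$ converges to a solution of $(S_0)$, locally uniformly away from the parabolic boundary. The same holds if $b_1$ varies and converges.*

**Proof.** A subsequence of the 1-Lipschitz functions $\operatorname{dist}(\cdot,\Sigma^j)$ converges locally uniformly to $\operatorname{dist}(\cdot,\Sigma)$, with $\Sigma$ closed and nonempty. On a closed ball disjoint from $\Sigma$, the function $K^j$ is constant for large $j$, so a diagonal extraction defines $K$. The two balls in (P) pass to the limit. By (P), the set $\Sigma$ has no density point. Hence $|\Sigma|=0$ and $K^j\to K$ almost everywhere. The right-hand sides are bounded, and interior parabolic estimates conclude the proof. ∎

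We shall use the following barrier estimate. If $w\le A_0$ in $(0,t]\times B(x,r)$, and $(\partial_t-\Delta+c_0)w\le0$ where $w>0$, then

$$w(t,x)\le e^{-c_0t}\big(e^{t\Delta}w_+(0)\big)(x)+4A_0e^{-r\sqrt{c_0/2}}.\tag{4}$$

It follows by comparison with $e^{-c_0t}e^{t\Delta}w_+(0)+2A_0e^{-r\sqrt{c_0/2}}\sum_k\cosh(\sqrt{c_0}(y_k-x_k))$.

Let $\delta(x)=\operatorname{dist}(x,\Sigma)$. In $B(x,\delta(x))$ the function $K$ is constant, and $bNz=(bN/K)(K-N)$ with $bN/K\ge c$. Thus (3) and (4) give

$$K-N\le A\big(e^{-ct}+e^{-c\delta}+\varepsilon\big),\tag{5}$$

$$|K-N|\le e^{-ct}e^{t\Delta}|K-N(0)|+A\big(e^{-c\delta}+\varepsilon+\|v\|_\infty\big).\tag{6}$$

The next lemma carries information from the edges into the patches. Its proof adapts the classical Brownian argument for boundary Hölder estimates.

**Lemma 3.2.** *There are $A_*,c_*,\alpha>0$ with the following property. Let $x_0\in\Sigma$, $L\ge1$, $0<\ell<r_0/\sqrt{D\varepsilon}$ and $t\ge2\ell^2$. If $n$ solves $(S_\varepsilon)$ in $(0,t]\times B(x_0,2\ell)$, then for $x\in B(x_0,\ell)$ and $i=1,2$,*

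$$n_i(t,x)\le\sup_{[t/2,t]\times(\Sigma_L\cap\overline B(x_0,\ell))}n_i+A_*e^{-c_*L}+A\Big(\frac{|x-x_0|}{\ell}\Big)^\alpha+A\ell^2(e^{-ct}+\sigma_i),$$

*where $\sigma_1=\varepsilon$ and $\sigma_2=\varepsilon+\|v\|_\infty$. Moreover, in a limit landscape, Brownian motion hits $\Sigma$ almost surely.*

**Proof.** Let $X$ be Brownian motion with generator $\Delta$. Suppose that it starts from $y\notin\Sigma$, with $|y-x_1|\le r\le\ell$ and $x_1\in\Sigma$. On one of the two balls given by (P) we have $K\ne K(y)$. With probability at least $\kappa=\kappa(\gamma)>0$, the path stays in $B(x_1,2r)$ until time $r^2$ and ends in that ball. It has then met $\Sigma$. By the strong Markov property, this has two consequences.

First, apply it successively in the balls $B(x_0,2^k|x-x_0|)$. Starting from $x$, the probability of leaving $B(x_0,\ell)$ or reaching time $\ell^2$ before hitting $\Sigma$ is at most $A(|x-x_0|/\ell)^\alpha$. Letting $\ell\to\infty$ proves the last assertion.

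Second, for $r\le\ell$, the expected time spent in $\Sigma_r$ before hitting $\Sigma$ is at most $r^2/\kappa$.

Now stop $X$ at the first time $\zeta$ at which it hits $\Sigma_L$, leaves $B(x_0,\ell)$, or reaches time $\ell^2$. By (5), on $[t/2,t]\times B(x_0,\ell)$,

$$(\partial_t-\Delta)n_i\le A(e^{-c\delta}+e^{-ct/2}+\sigma_i).$$

Itô's formula, justified by mollification, gives

$$n_i(t,x)\le\mathbb E\,n_i(t-\zeta,X_\zeta)+A\,\mathbb E\int_0^\zeta e^{-c\delta(X_s)}ds+A\ell^2(e^{-ct/2}+\sigma_i).$$

The first consequence bounds the first expectation. Since $L\le\delta(X_s)\le\ell$ before $\zeta$, the second expectation is at most $\kappa^{-1}\sum_{k\ge0}(L+k+1)^2e^{-c(L+k)}\le Ae^{-cL/2}$. ∎

### 3.2 Study of the edge layer

Let $\omega\in\{0,1\}$, $I_0=[0,\theta_b)$ and $I_1=(\theta_b,1]$. From now on $i=2-\omega$, so that $|p-\omega|=n_i/N$.

Let $\phi$ be a positive solution of $\psi\phi'=-\phi$ in the interior of $I_\omega$. The function $\psi$ is Lipschitz, vanishes at both ends of $I_\omega$, and has the sign of $p-\theta_b$ inside. Hence $\phi$ is strictly monotone, tends to $+\infty$ at $\theta_b$, and extends continuously by $\phi(\omega)=0$. By (2), in the interior of $I_\omega$,

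$$\phi''=\phi\,\frac{1+\psi'}{\psi^2}>0.$$

**Lemma 3.3.** *Where $p$ lies in the interior of $I_\omega$, the function $\rho=N\phi(p)$ satisfies*

$$\boxed{(\partial_t-\Delta)\rho=-N\phi''(p)|\nabla p|^2+\phi'(p)\big(\varepsilon Nf(p)+vg(p)\big).}\tag{7}$$

**Proof.** We have

$$(\partial_t-\Delta)\rho=\phi\,(\partial_t-\Delta)N+N\phi'\big[(\partial_t-\Delta)p-2\nabla\ln N\cdot\nabla p\big]-N\phi''|\nabla p|^2.$$

Insert (3) and $\phi=-\psi\phi'$. The terms containing $z$ cancel, and (2) identifies the others. ∎

Recall that a continuous nonnegative function which is subcaloric where it is positive is subcaloric everywhere.

**Proposition 3.4.** *Let $n$ solve $(S_0)$ in $(-\infty,0]\times\mathbb R^d$, with $v=0$ if $\omega=0$. If $p$ takes values in a compact subset of $I_\omega$, then $p\equiv\omega$. For $\omega=1$ this also holds when $b_1=b_2$.*

**Proof.** The function $\rho$ is bounded. It is subcaloric by (7), since $\phi'g<0$ inside $I_1$. Suppose that $S=\sup\rho>0$. Stopping the bounded submartingale $\rho(t-s,X_s)$ when $X$ hits $\Sigma$ shows that $S$ is also the supremum of $\rho$ over $(-\infty,0]\times\Sigma$.

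Translate a maximizing sequence in this set to the origin and apply Lemma 3.1. We obtain a solution on another limit landscape, with $\rho\le S=\rho(0,0)$. The strong maximum principle gives $\rho\equiv S$.

By (7), we then have $\nabla p=0$ and $v=0$. Hence $N=S/\phi(p)$ also depends only on $t$. But $N'(t)=b(p)N(1-N/K(x))$ forces $K$ to be constant, which contradicts (P). ∎

We call a pair $(a,L)$ *admissible* for $\omega$ if

$$L\ge1,\qquad A_*e^{-c_*L}\le a\le k_-|\omega-\theta_b|/8.$$

Such pairs exist with $a$ arbitrarily small.

**Corollary 3.5.** *Let $(a,L)$ be admissible. If a free solution of $(S_0)$ in $(-\infty,0]\times\mathbb R^d$ satisfies $n_i\le a$ on $(-\infty,0]\times\Sigma_L$, then $n_i\equiv0$.*

**Proof.** In Lemma 3.2, send the initial time to $-\infty$, and then $\ell$ to $\infty$. This gives $n_i\le2a$ everywhere. Thus $|p-\omega|\le|\omega-\theta_b|/2$, and Proposition 3.4 applies. ∎

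### 3.3 Locking of the edges

Fix an admissible pair $(a,L)$ for $\omega$. For a solution of (1), we say that an edge $\Gamma$ is *locked at $\omega$ from time $t_0$* if

$$n_i(t,x)\le a\qquad\text{whenever } t\ge t_0\text{ and }\operatorname{dist}(x,\Gamma)\le L\sqrt{D\varepsilon}.$$

**Theorem 3.6.** *Let $\Gamma$ be an edge and let $I\subset I_\omega$ be a compact interval. There are $R,\tau,\mu,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $n$ solve (1) with $n(0)\in\mathcal R$. Assume that $p(0)\in I$ within distance $R\sqrt{D\varepsilon}$ of $\Gamma$, and that*

$$\text{either}\quad u\le\frac\mu\varepsilon,\qquad\text{or}\quad u\le\frac{b_2\Lambda}\varepsilon\ \text{ and }\ \int_0^\infty\!\!\int_\Omega u\le\mu\,\varepsilon^{d/2}.$$

*Then $\Gamma$ is locked at $\omega$ from time $\tau\varepsilon$.*

**Proof.** We work in the fast variables.

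*Initial layer.* Let $n$ be a free solution of $(S_0)$ for $t>0$, obtained by Lemma 3.1 from solutions with $p^j(0)\in I$ on balls exhausting $\mathbb R^d$. We claim that $p$ takes values in a compact set $I'\subset I_\omega$ depending only on $I$.

Duhamel's formula gives $n^j(t)=e^{t\Delta}n^j(0)+O(t)$. Hence $n(t,x)$ lies within distance $At$ of the convex set $\{n\in\mathcal R:p\in I\}$. There are thus $t_0,A_I>0$, depending only on $I$, such that $p\in I_\omega$ and $\rho\le A_I$ for $t\le t_0$.

By (7) and the maximum principle, this bound persists as long as $p$ stays in a compact subset of $I_\omega$. The bound itself keeps $p$ in $I'=\{\phi\le2A_I/k_-\}$. Since $n$ is uniformly continuous for $t\ge t_0$, the claim follows.

*Choice of $\tau$.* There is $\tau>0$ such that every free solution of $(S_0)$ for $t>0$, with $p\in I'$, satisfies

$$n_i\le a/2\quad\text{on }[\tau,\infty)\times\Sigma_L.\tag{8}$$

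Otherwise, centring a sequence of counterexamples and applying Lemma 3.1 would contradict Proposition 3.4.

*Conclusion.* Suppose that the theorem fails for this $\tau$, along sequences $R_j\to\infty$ and $\mu_j,\varepsilon_j\to0$. By periodicity, there is a first time $t_j\ge\tau$ at which $n_i^j(t_j,x_j)\ge a$ for some $x_j\in\Gamma_L$. Translate $x_j$ to the origin, so that the other edges recede to infinity. Under either hypothesis on $u$, all translates of $v_j$ are bounded and tend to $0$ in $L^1_{\rm loc}$. The limits below are therefore free.

If a subsequence of $t_j$ converges, the limit solution has $p\in I'$ and violates (8). If $t_j\to\infty$, translate $t_j$ to $0$ as well. The limit is then defined for all $t\le0$, with $n_i\le a$ on $\Sigma_L$ and $n_i(0,0)\ge a$. This contradicts Corollary 3.5. ∎

**Remark 3.7.** The conclusion holds for all later times, and nothing is assumed on $p(0)$ outside a layer of width $O(\sqrt\varepsilon)$. In particular, for small $\varepsilon$, an initially uninfected edge is never converted by an arriving front. This is true for fronts coming from either side, and for any nonzero jump.

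### 3.4 The case of bounded release rates

**Theorem 3.8.** *Let $n^\varepsilon$ solve (1), with $0\le u_\varepsilon\le M$ and $u_\varepsilon\rightharpoonup u$ weakly-$*$. Assume that each edge $\Gamma$ is locked at some $\omega_\Gamma$ from a time $t_\varepsilon\to0$.*

*Then, up to a subsequence, $p^\varepsilon$ converges uniformly on compact subsets of $(0,\infty)\times\overline\Omega$ to a continuous solution of*

$$
\begin{cases}
\partial_tp-D\Delta p=f(p)+\dfrac uK\,g(p)&\text{in }\Omega\setminus\Sigma,\\
p=\omega_\Gamma&\text{on each edge }\Gamma,\\
\partial_\nu p=0&\text{on }\partial\Omega\setminus\Sigma.
\end{cases}\tag{9}
$$

*Moreover, $N^\varepsilon\to K$ locally uniformly for $t>0$ and $x\notin\Sigma$. If $n^\varepsilon(0)\to(K(1-p_0),Kp_0)$ in $L^1(\Omega)$, the whole family converges to the unique such solution with $p(t)\to p_0$ in $L^1(\Omega)$ as $t\to0$.*

**Proof.** *Near the edges.* Fix $\Gamma$, $t_0>0$ and $L'\ge1$. We first claim that

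$$\sup\big\{n_i^\varepsilon(t,x):t\ge t_0/2,\ \operatorname{dist}(x,\Gamma)\le L'\sqrt{D\varepsilon}\big\}\longrightarrow0.$$

Indeed, in fast variables centred at such points, every limit satisfies the hypotheses of Corollary 3.5.

Apply Lemma 3.2 with $L'$ and $\ell=h/\sqrt{D\varepsilon}$, where $h$ is small and fixed. Let $\varepsilon\to0$ and then $L'\to\infty$. For $r<h$ we obtain

$$\limsup_{\varepsilon\to0}\ \sup_{[t_0,\infty)\times\Gamma_r}|p^\varepsilon-\omega_\Gamma|\le A\big((r/h)^\alpha+(1+M)h^2\big).\tag{10}$$

*Inside the patches.* On a compact set disjoint from $\Sigma$, estimate (6) reads, for small $\varepsilon$,

$$\frac{|z^\varepsilon|}\varepsilon\le A(1+M)+\frac A\varepsilon e^{-ct/\varepsilon}e^{tD\Delta}|K-N^\varepsilon(0)|.\tag{11}$$

Hence $N^\varepsilon\to K$, and the right-hand sides of (1) are locally bounded for $t>0$. Along a subsequence, $p^\varepsilon\to p$ locally uniformly and $z^\varepsilon/\varepsilon\rightharpoonup\bar z$. The equations for $N$ and $n_2$ give

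$$0=b(p)\bar z-\bar d(p)+\frac uK,\qquad \partial_tp-D\Delta p=b_2p\bar z-d_2p+\frac uK.$$

Eliminating $\bar z$ and using (2) yields the equation in (9). The Neumann condition is encoded in the reflection. Estimate (10) gives the uniform convergence and the values on the edges.

*Initial datum and uniqueness.* Under the last assumption, the last term of (11) tends to $0$ in $L^1((0,\infty)\times\Omega)$. We may thus pass to the limit with test functions which do not vanish at $t=0$. Outside $\Sigma$, the limit solves a heat equation with bounded source and initial datum $p_0$. Since it is bounded, $p(t)\to p_0$ in $L^1(\Omega)$.

If $p$ and $\tilde p$ are two solutions with values in $[0,1]$, then $e^{-At}|p-\tilde p|$ vanishes on $\Sigma$. For large $A$, it is a subsolution of $\partial_t-D\Delta$ where it is positive, hence everywhere. Its integral over a period is nonincreasing, so $p=\tilde p$. ∎

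**Corollary 3.9.** *Fix $T,C,M$. Let $J_0(u)=\int_\Omega K^2(1-p(T))^2$, where $p$ solves (9) with $p_0=0$ and $p=0$ on every edge. Then*

$$\inf_{\mathcal U_{T,C,M}}J_\varepsilon\longrightarrow\min_{\mathcal U_{T,C,M}}J_0,$$

*and every weak-$*$ cluster point of asymptotically optimal controls minimizes $J_0$.*

**Proof.** By Theorem 3.6, all edges are locked at $0$ for every admissible control. By Theorem 3.8, $J_\varepsilon(u_\varepsilon)\to J_0(u)$ whenever $u_\varepsilon\rightharpoonup u$. The result follows from the weak-$*$ compactness of $\mathcal U_{T,C,M}$. ∎

### 3.5 The case of release rates of order $1/\varepsilon$

We take $\Lambda=2k_+$ here. We first show that a fast release converts the region where it is made.

**Lemma 3.10.** *There is $m_1>0$ such that, for every $\nu>0$, some $R_\nu$ has the following property. Let $n\ge0$ solve $(S_\varepsilon)$ with $n_1\le k_+$, no upper bound being imposed on $n_2$. If $v\ge m_1$ on $(0,R_\nu)\times B(x,R_\nu)$, then $n_1(R_\nu,x)\le\nu$ and $n_2(R_\nu,x)\ge2k_+$.*

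**Proof.** In the release region, $(\partial_t-\Delta)n_2\ge m_1-An_2(1+n_2)$. For large $m_1$, the function $2k_+\min(t,1)(1-|y-y_0|^2)$ is a subsolution in any unit ball $B(y_0,1)$ of that region. Hence $n_2\ge2k_+$ on $[1,R_\nu]\times B(x,R_\nu-1)$.

On this set $z/N\le-1/(2k_+)$. Since $1-s_hp\ge n_1/N$, we get

$$(\partial_t-\Delta)n_1\le-\frac{b_2}{2k_+}n_1^2\le-\frac{b_2\nu}{k_+}\Big(n_1-\frac\nu2\Big).$$

Apply (4) to $n_1-\nu/2$ and take $R_\nu$ large. ∎

In the plane it is not necessary to treat a whole edge. We prove this by perturbation from the case $b_1=b_2$, using the following lemma, which is proved in the appendix.

**Lemma 3.11.** *Let $d=2$ and $b_1=b_2$. A stationary solution of $(S_0)$ in $B(0,4r)$, with $v\ge0$ and $0<p<1$, satisfies*

$$\inf_{B(0,r)}p\ge\frac c{r^2}\int_{B(0,2r)}p.$$

*There is no such solution in the whole plane.*

**Proposition 3.12.** *Let $d=2$ and fix all the data except $b_1$. There are $\theta_*,\varepsilon_0,R_1,\nu,A>0$ and a pair $(a,L)$, admissible for $\omega=1$, such that the following holds for $\theta_b\le\theta_*$ and $\varepsilon\le\varepsilon_0$. Let $x_0$ be a point of an edge $\Gamma$. If a free solution of (1) satisfies*

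$$n_1(0)\le\nu,\qquad n_2(0)\ge k_+\qquad\text{on }B(x_0,R_1\sqrt{D\varepsilon}),$$

*then $\Gamma$ is locked at $1$ from time $A\sqrt\varepsilon$.*

**Proof.** We use fast variables centred at $x_0$. Take $a=k_-/16$, and $L$ so large that $(a,L)$ is admissible whenever $\theta_b\le1/2$. We shall build a localized stationary subsolution, which plays the role of the bubbles of [3]. For this we introduce the auxiliary source

$$v=\mathbf 1_{B(0,R)}\,(k_-/4-n_2)_+ .\tag{12}$$

*The auxiliary source vanishes.* Let $R,\lambda\ge2$, $\ell=\lambda R$ and $R_1=8\ell$. Assume first that $b_1=b_2$ and $\varepsilon=0$. Consider any limit landscape with $0\in\Sigma$, and any stationary solution in $B(0,R_1)$ with source (12). We claim that, for suitable $\lambda$ and $R$,

$$n_1\le k_-/8\quad\text{on }\overline B(0,R).\tag{13}$$

In $B(0,R)$ we have $-\Delta n_2+An_2\ge k_-/4$, so $n_2\ge c$ on $B(0,R-1)$. By the strong maximum principle, either $n_1\equiv0$, and (13) holds, or $0<p<1$. In the second case, Lemma 3.11 gives $p\ge c\lambda^{-2}$ on $B(0,2\ell)$.

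This bound does not depend on $R$. For fixed $\lambda$ and $L'$, Lemma 3.1 and Proposition 3.4 therefore show that the supremum of $n_1$ over $\Sigma_{L'}\cap\overline B(0,\ell)$ tends to $0$ as $R\to\infty$, uniformly in the landscape and the solution. Lemma 3.2 gives

$$n_1\le o(1)+A_*e^{-c_*L'}+A\lambda^{-\alpha}\quad\text{on }\overline B(0,R).$$

Choosing $L'$ and $\lambda$ large, and then $R$ large, proves (13).

With $R$ and $R_1$ now fixed, apply Lemma 3.1 once more. For small $\theta_b$ and $\varepsilon$, every stationary solution of $(S_\varepsilon)$ in $B(0,R_1)$ with source (12) satisfies $n_1\le k_-/4$ on $B(0,R)$. Then $n_2\ge k_-/4$ there, and so $v=0$.

*A subsolution.* Solve $(S_\varepsilon)$ with source (12) in $B(0,R_1)$, with initial and boundary values $(k_+,0)$. This system is still competitive, and $(k_+,0)$ is a subsolution. The solution thus increases for $\preceq$ to a stationary solution $\underline n$, which is free by the previous step.

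We have $\underline n_2\le k_+$. We also have $\underline n_1\ge\nu$ for some $\nu=\nu(R_1)>0$, because $-\Delta\underline n_1+A\underline n_1\ge0$ and $\underline n_1=k_+$ on the boundary.

Extended by $(k_+,0)$, the function $\underline n$ is a subsolution in the plane. The free solution $\tilde n$ starting from it is nondecreasing in time for $\preceq$. It satisfies $\tilde n_1(0,0)\le k_-/4$ and, by hypothesis, $\tilde n\preceq n$.

*Propagation.* We claim that there is $\tau$ such that, for small $\theta_b$ and $\varepsilon$, and for all $t\ge0$ and $x\in\Sigma$,

$$\tilde n_1(t,x)\le k_-/4\quad\Longrightarrow\quad\tilde n_1(t+\tau,\cdot)\le a\ \text{ on }B(x,L+2).\tag{14}$$

Otherwise, take counterexamples with $\tau\to\infty$ and $\theta_b,\varepsilon\to0$, and centre them at $(t,x)$. Their limit is a free solution of $(S_0)$ with $b_1=b_2$, monotone in time. At all positive times it satisfies $n_1\le k_-/4$ at the origin and $n_1\ge a$ at some fixed point. As $t\to\infty$, it converges to a stationary solution in the plane, neither component of which vanishes identically. Hence $0<p<1$, which contradicts Lemma 3.11.

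Finally, take a maximal 1-separated subset, containing the origin, of the rescaled edge before reflection. It has $O(\varepsilon^{-1/2})$ points, since $|\Sigma_r\cap\Omega|=O(r)$. The edge is connected, so any two of these points are joined by a chain of such points with steps at most $2$. Iterating (14), we obtain $n_1\le\tilde n_1\le a$ on $\Gamma_L$ after a fast time $O(\varepsilon^{-1/2})$, that is, after an original time $O(\sqrt\varepsilon)$. The bound on $n_1$ extends to the reflected copies by symmetry. ∎

To pass from the edges to the whole domain we use the following hypothesis.

**(H)** $\int_0^1f>0$ and, if $d=2$, no connected component of $\overline\Omega\setminus\Sigma$ meets all four sides of $\Omega$.

**Theorem 3.13.** *In a patchy landscape there are $m_0,m_1,A>0$ such that, for small $\varepsilon$:*

1. *$C_\varepsilon(M)=+\infty$ if $M\le m_0/\varepsilon$.*
2. *For each fixed $m>0$, there is $c_m>0$ such that $C_\varepsilon(m/\varepsilon)\ge c_m\varepsilon^{d/2}$.*
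3. *Under (H), $C_\varepsilon(M)\le A\sqrt\varepsilon$ if $M\ge m_1/\varepsilon$.*
4. *Under (H), if $d=2$ and $\theta_b\le\theta_*$, then $C_\varepsilon(M)\le A\varepsilon$ for $M\ge m_1/\varepsilon$.*

*In contrast, if $K$ is constant, then $C_\varepsilon(M)\ge c>0$ for all $M$ and all small $\varepsilon$.*

**Proof.** *Lower bounds.* Apply Theorem 3.6 with $\omega=0$ and $I=\{0\}$, taking $\Lambda=\max(2k_+,m/b_2)$ for the second statement. On an edge locked at $0$ we have $p\le\theta_b/4$ at all later times. This proves 1 and 2.

*Locking all edges at $1$.* For 3, let $R$ be given by Theorem 3.6 for $I=[(1+\theta_b)/2,1]$ and all edges. Choose $\nu$ with $2k_+/(2k_++\nu)\in I$. Release at rate $m_1/\varepsilon$, during a time $R_\nu\varepsilon$, within distance $(R+R_\nu)\sqrt{D\varepsilon}$ of $\Sigma$. The stock used is $O(\sqrt\varepsilon)$.

For 4, take $\nu$ and $R_1$ from Proposition 3.12. Release in the same way, but only within distance $(R_1+R_\nu)\sqrt{D\varepsilon}$ of one point of each edge. The stock used is $O(\varepsilon)$.

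At the end of the release, replace $n_2$ by $\min(n_2,2k_+)$. This lowers the state for $\preceq$ and brings it into $\mathcal R$. It is thus enough to consider the free solution starting from the new state. By Lemma 3.10, together with Theorem 3.6 or Proposition 3.12, all its edges are locked at $1$ from a time tending to $0$.

*Invasion of the patches.* Suppose that replacement fails along a sequence $\varepsilon\to0$. By Theorem 3.8, a subsequence converges to a solution $p$ of (9), with $u=0$ and $p=1$ on $\Sigma$. The strong maximum principle gives $\min p(1,\cdot)>0$.

By (H), each component of $\mathbb R^d\setminus\Sigma$ lies in a strip of width at most $2\operatorname{diam}\Omega$. Indeed, a component which avoids one side of $\Omega$ avoids all the reflections of that side.

Since $f$ is bistable with $\int_0^1f>0$, the equation $\partial_tp-D\Delta p=f(p)$ has a planar travelling front, decreasing from $1$ to $0$, with positive speed [8]. Place it so that at time $1$ it lies below $\min p(1,\cdot)$ on the strip, and let it move across the strip. Comparison in each component shows that $p(t)\to1$ uniformly. Hence, for any $\eta>0$, we have $p^\varepsilon\ge1-\eta$ everywhere at some time, for all small $\varepsilon$ in the subsequence.

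Let $p_1=(1+\theta)/2$. On $[p_1,1)$ we have $f/\psi=d_2(p-\theta)/(p-\theta_b)\ge c$. By (7), in the original variables, $(\partial_t-D\Delta)\rho\le-c\rho$ as long as $p^\varepsilon\ge p_1$. Choose $\eta$ such that $3k_+\phi(1-\eta)<k_-\phi(p_1)/2$. The maximum principle then keeps $p^\varepsilon$ above $p_1$ and gives $\rho\to0$ exponentially. Thus $p^\varepsilon(t)\to1$ uniformly, a contradiction.

*Constant $K$.* By (3), $N\ge K(1-A\varepsilon)$. Hence $\partial_tn_2-D\Delta n_2\le An_2+u$, and the heat kernel bound gives

$$\|n_2(T+1)\|_\infty\le A_T\int_0^T\!\!\int_\Omega u.$$

Suppose that the right-hand side is at most $\theta K/2$. For small $\varepsilon$, we then have $n(T+1)\preceq K(1-\varepsilon d_2/b_2)(1-\theta,\theta)$. This last state is an equilibrium of (1), so $p\le\theta$ at all later times. ∎

## 4 Illustration of the results

The two-patch example of [1] has $\Omega=(0,1)$, with $K=150$ on the left half and $K=50$ on the right half. Its parameters are $b_1=1$, $b_2=s_h=0.9$, $d_1=0.27$ and $d_2=0.3$. Thus

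$$\theta=\frac{19}{90},\qquad\theta_b=\frac19,$$

and the threshold on the edge is about half the usual one. Since $13/18\le b(p)\le1$,

$$\frac1{b_1d_2s_h}\int_0^1f\ \ge\ \frac{1-2\theta}{12}-\frac{18}{13}\,\frac{\theta^3}6\ >\ 0,$$

so (H) holds.

Fix any $D>0$ and let $\varepsilon$ be small. At the rate $M=250$, no stock achieves replacement. By Corollary 3.9, the optimal releases approach those for two separate patches sharing a budget, with $p=0$ at $x=1/2$. At the rate $m_1/\varepsilon$, a brief release around $x=1/2$ converts both patches, and the minimal stock is of order exactly $\sqrt\varepsilon$.

## 5 Discussion

Without mobility and for short horizons, [1] shows that more mosquitoes should be released where $K$ is larger. With mobility and high fertility, the discontinuities of $K$ decide whether replacement succeeds. An untreated edge is a permanent barrier, whereas a treated edge is a permanent source of infection. The binding constraint is then the release rate rather than the stock. The theorems of [1] are not affected, since they concern $D=0$.

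Our results are asymptotic. The constant $\varepsilon_0$ is not explicit and depends on the jumps. We model edges as true discontinuities, which is reasonable only for transitions much narrower than $\sqrt{D\varepsilon}$; a fixed smooth landscape falls under [11]. The argument also uses the logistic factor where it is negative, as in the model of [1, 11]. A model in which this factor is truncated at zero is not covered.

In the plane, $\theta_*$ is obtained by compactness. For larger fecundity costs we only know that, under (H), the minimal stock lies between $c\varepsilon$ and $A\sqrt\varepsilon$. Closing this gap would require knowing in which direction the transition between the two locked states moves along an edge.

## Appendix. Proof of Lemma 3.11

Here $\theta_b=0$, and $\phi$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Define $q$ by $\phi(q)=\rho=N\phi(p)$. Then $p$ is the image of $q$ under the flow of $\dot y=\psi(y)$ at time $\ln N$. Since $\ln N$, $\psi'$ and $\psi(y)/y$ are bounded,

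$$p\asymp q,\qquad\psi(p)\asymp\psi(q),\qquad|p-q|\le A\psi(q).\tag{15}$$

Set $X=\nabla q/\psi(q)=-\nabla\ln\rho$ and $Y=\nabla p/\psi(p)$, so that $\nabla\ln N=Y-X$. Identity (7) gives $\Delta\rho\ge\rho(1+\psi'(p))|Y|^2$, that is,

$$\operatorname{div}X\le|X|^2-(1+\psi'(p))|Y|^2.$$

Let $W=(N\psi(p)/\psi(q))^2$, which lies between two positive constants by (15). We have

$$\nabla\ln\big(W\psi(q)\big)=2(1+\psi'(p))Y-(2+\psi'(q))X.$$

Therefore

$$\frac{\operatorname{div}(W\nabla q)}{W\psi(q)}\le-(1+\psi'(p))|X-Y|^2+\big(\psi'(p)-\psi'(q)\big)|X|^2\le A\psi(q)|X|^2.$$

Thus $\operatorname{div}(W\nabla q)\le AW|\nabla q|^2$, and the function $Z=1-e^{-Aq}$ satisfies

$$\operatorname{div}(W\nabla Z)\le0,\qquad Z\asymp p.$$

Moser's weak Harnack inequality [9, Theorem 8.18] states that a nonnegative supersolution in $B(0,4r)$ of such a uniformly elliptic equation satisfies $\inf_{B(0,r)}Z\ge cr^{-2}\int_{B(0,2r)}Z$. This proves the first assertion.

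For a solution in the whole plane, testing with $\chi^2/Z$ gives $\int\chi^2|\nabla\ln Z|^2\le A\int|\nabla\chi|^2$. Logarithmic cut-off functions make the right-hand side arbitrarily small, so $Z$ is constant. Hence $\inf p>0$, and Proposition 3.4 gives $p\equiv1$, contrary to $p<1$. ∎

## References

[1] L. Almeida, J. Bellver-Arnau, G. Peltier and N. Vauchelet. Optimal strategies for *Wolbachia* mosquito replacement technique: influence of the carrying capacity on spatial releases. arXiv:2309.04192.

[2] L. Almeida, Y. Privat, M. Strugarek and N. Vauchelet. Optimal releases for population replacement strategies: application to *Wolbachia*. *SIAM J. Math. Anal.* 51, 2019.

[3] N. H. Barton and M. Turelli. Spatial waves of advance with bistable dynamics: cytoplasmic and genetic analogues of Allee effects. *Am. Nat.* 178, 2011.

[4] H. Berestycki, J.-M. Roquejoffre and L. Rossi. The influence of a line with fast diffusion on Fisher–KPP propagation. *J. Math. Biol.* 66, 2013.

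[5] D. Bothe and D. Hilhorst. A reaction-diffusion system with fast reversible reaction. *J. Math. Anal. Appl.* 286, 2003.

[6] K. N. Chueh, C. C. Conley and J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. *Indiana Univ. Math. J.* 26, 1977.

[7] M. Duprez, R. Hélie, Y. Privat and N. Vauchelet. Optimization of spatial control strategies for population replacement, application to *Wolbachia*. *ESAIM Control Optim. Calc. Var.* 27, 2021.

[8] P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Ration. Mech. Anal.* 65, 1977.

[9] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[10] A. A. Hoffmann et al. Successful establishment of *Wolbachia* in *Aedes* populations to suppress dengue transmission. *Nature* 476, 2011.

[11] S. Latrach, N. Vauchelet and H. Zaag. Blocking of bistable front propagation: application to *Wolbachia* population replacement. arXiv:2610.13497.

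[12] G. Nadin, M. Strugarek and N. Vauchelet. Hindrances to bistable front propagation: application to *Wolbachia* invasion. *J. Math. Biol.* 76, 2018.

[13] M. Strugarek and N. Vauchelet. Reduction to a single closed equation for 2-by-2 reaction-diffusion systems of Lotka–Volterra type. *SIAM J. Appl. Math.* 76, 2016.
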